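# Varying-Coefficient Fréchet Regression of Every Smoothness Order on Geodesic Predictor Spaces

Claude

*Autonomous unpublished manuscript*

This paper improves the convergence rate of Wang, Zhang & Xu (2025) for varying-coefficient Fréchet regression with a non-Euclidean predictor $U$. Their smoothing bias is of first order in the bandwidth. For coefficients of any smoothness $\alpha>0$, we obtain a bias of order $\alpha$ with the same stochastic term. The predictor space may be any complete geodesic space of finite Hausdorff dimension, and no charts, tangent spaces or curvature bounds are assumed. The rate holds pointwise under a contraction condition on the law of $U$, and in integrated form without it.

Section S1 presents the estimator, the results, their relation to earlier work and the assumptions. Section S2 proves the main tool, a Taylor theorem for geodesic spaces. Section S3 derives the convergence rates. Section S4 proves lower bounds, which show that the rate is sharp and that finite dimensionality cannot be dropped.

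## S1 Estimation method and main results

### S1.1 The model and smoothness along geodesics

Let $(\boldsymbol X_i,U_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\boldsymbol X,U,Y)\in\mathbb R^p\times\mathcal U\times\mathcal Y$. Here $(\mathcal U,\delta)$ and $(\mathcal Y,d)$ are separable metric spaces with at least two points. Write $\mu$ for the law of $U$, $B(u,h)$ for a closed ball in $\mathcal U$, and $\varphi_u(h)=\mu(B(u,h))$ for the small-ball probability.

Fix a target point $(\boldsymbol x,u)$ with $u$ in the support of $\mu$. Put $\boldsymbol Z=(1,\boldsymbol X^{\mathrm T})^{\mathrm T}$, $\boldsymbol z=(1,\boldsymbol x^{\mathrm T})^{\mathrm T}$, and
$$
\Gamma(v)=\mathbb E(\boldsymbol Z\boldsymbol Z^{\mathrm T}\mid U=v),\qquad b_y(v)=\Gamma(v)^{-1}\mathbb E\{\boldsymbol Zd^2(Y,y)\mid U=v\}.
$$
The object to be estimated is
$$
s_\oplus=s_\oplus(\boldsymbol x,u)=\operatorname*{argmin}_{y\in\mathcal Y}S_\oplus(y),\qquad S_\oplus(y)=\boldsymbol z^{\mathrm T}b_y(u).
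$$
Block inversion of $\Gamma(u)$ identifies $S_\oplus$ with the criterion of Wang et al. (2025). In the numbering of their supplement, Theorems 4 and 5 bound the error of their estimator by
$$
O_p\big(h^{1/(\beta_1-1)}+\{n\varphi_u(h)\}^{-1/(2(\beta_2-1))}\big),\tag{S1.1}
$$
where $\beta_1$ and $\beta_2$ are growth exponents of the population and smoothed criteria. They obtain $h^2$ in place of $h$ only for scalar $U$.

To go further, we need a notion of smoothness that uses only the metric. Let $\alpha>0$ and $k=\lceil\alpha\rceil-1$. If $\alpha\le1$, let $\|f\|_\alpha$ be the larger of $\sup|f|$ and the $\alpha$-Hölder constant of $f:\mathcal U\to\mathbb R$.

If $\alpha>1$, suppose that $\mathcal U$ is geodesic. For every ordered pair $v\ne w$, fix an isometric path $\gamma_{vw}:[0,\delta(v,w)]\to\mathcal U$ from $v$ to $w$. The choice is arbitrary and need not be continuous. Write $[v,w]_\tau=\gamma_{vw}(\tau\delta(v,w))$ and $[v,v]_\tau=v$. Let $\|f\|_\alpha$ be the least $H$ such that every $g=f\circ\gamma_{vw}$ is $k$ times differentiable and satisfies
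$$
\max_{0\le j\le k}\sup_t|g^{(j)}(t)|\le H,\qquad |g^{(k)}(t)-g^{(k)}(t')|\le H|t-t'|^{\alpha-k}.
$$
In both cases, set $\mathcal H^\alpha=\{f:\|f\|_\alpha<\infty\}$. Our assumption on the predictor space is the following.

**(B1)** Either $\alpha\le1$, in which case $M=1$; or $\alpha>1$ and $\mathcal U$ is a complete geodesic space of finite Hausdorff dimension, in which case $D=\lfloor\dim_H\mathcal U\rfloor$ and $M=\binom{D+k}{k}$.

**Theorem 1.** *Assume (B1). For every $u\in\mathcal U$ there are $\psi_1,\dots,\psi_M\in\mathcal H^\alpha$ and linear functionals $\ell_1,\dots,\ell_M$ on $\mathcal H^\alpha$ such that $\|\psi_j\|_\alpha\le2$, $|\ell_j(f)|\le\|f\|_\alpha$, and*
$$
\Big|f(v)-\sum_{j=1}^M\ell_j(f)\psi_j(v)\Big|\le(2M+1)\|f\|_\alpha\,\delta(u,v)^\alpha\qquad(f\in\mathcal H^\alpha,\ v\in\mathcal U).\tag{S1.2}
$$

The number $M$ counts the monomials of degree at most $k$ in $D$ variables, so it cannot be reduced on $\mathbb R^D$. The expansion is valid at every point, however singular, and its constants depend only on $D$ and $k$.

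### S1.2 The estimator

Let $\psi=(\psi_1,\dots,\psi_M)^{\mathrm T}$ be given by Theorem 1 at $u$. It does not depend on the distribution of the data. Choose a bandwidth $0<h\le1$ and a Borel window $W\subseteq B(u,h)$ with $\mu(W)>0$. With $\mathbb 1_i=\mathbb 1\{U_i\in W\}$, define
$$
R_i=\mathbb 1_i\,\boldsymbol Z_i\otimes\psi(U_i),\qquad \boldsymbol e=\boldsymbol z\otimes\psi(u),\qquad \rho=1+h^{2\alpha}\sum_{i=1}^n\mathbb 1_i,\qquad A=\rho I+\sum_{i=1}^nR_iR_i^{\mathrm T}.
$$
The empirical criterion is
$$
\widehat S_n(y)=\sum_{i=1}^nc_id^2(Y_i,y),\qquad c_i=\boldsymbol e^{\mathrm T}A^{-1}R_i.
$$
Let $\widehat s_\oplus$ be any measurable point with $\widehat S_n(\widehat s_\oplus)\le\inf\widehat S_n+2^{-n}$. One exists because $\mathcal Y$ is separable, and bounded under (B2) below. The ridge term $\rho$ is matched to the remainder in (S1.2). It removes the need for an eigenvalue condition on the Gram matrix of $\psi$.

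### S1.3 Convergence rates

The following assumptions involve one constant $L\ge1$.

**(B2)** $\operatorname{diam}(\mathcal Y)\le L$ and $|\boldsymbol z|\le L$. Almost surely, $|\boldsymbol Z|\le L$ and $\Gamma(U)\succeq L^{-1}I$.

**(B3)** The coefficients $b_y$ have versions on $\mathcal U$ such that, for all $y,y'$, each coordinate of $b_y-b_{y'}$ has $\mathcal H^\alpha$ norm at most $Ld(y,y')$. These versions define $S_\oplus$.

**(B4)** There are $s_\oplus\in\mathcal Y$ and $\beta>1$ such that $S_\oplus(y)-S_\oplus(s_\oplus)\ge L^{-1}d(y,s_\oplus)^\beta$ for all $y$.

**(B5)** For all $r>0$, all finite sequences $y_i\in\mathcal Y$ and $a_i\in\mathbb R$, and independent uniform signs $\sigma_i$,
$$
\mathbb E\sup_{d(y,s_\oplus)\le r}\Big|\sum_i\sigma_ia_i\{d^2(y_i,y)-d^2(y_i,s_\oplus)\}\Big|\le Lr\Big(\sum_ia_i^2\Big)^{1/2}.
$$

The last assumption is used only in part (i) of the next theorem.

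**(B6)** For $j=1,\dots,k+1$ and every Borel set $E\subseteq B(u,h)$, the set $\{v\in B(u,h):[u,v]_{j/(k+1)}\in E\}$ has outer $\mu$-measure at most $L\mu(E)$.

For $\nu\ge1$, define
$$
\mathcal R_\nu(u)=\big[\mathbb E\,d(\widehat s_\oplus,s_\oplus)^{\nu(\beta-1)}\big]^{1/\nu},\qquad \epsilon_{n,h}(u)=h^\alpha+\{n\varphi_u(h)\}^{-1/2}.
$$

**Theorem 2.** *Assume (B1)–(B5), and let $n\ge1$ and $0<h\le1$. The following hold with a constant $C$ depending only on $(\nu,\alpha,\beta,p,M,L)$.*

*(i) Let $W=B(u,h)$. If $\alpha\le1$ or (B6) holds, then $\mathcal R_\nu(u)\le C\epsilon_{n,h}(u)$. In particular,*
$$
d(\widehat s_\oplus,s_\oplus)=O_p\big(h^{\alpha/(\beta-1)}+\{n\varphi_u(h)\}^{-1/(2(\beta-1))}\big).\tag{S1.3}
$$

*(ii) Let $W=B(u,h)$ and let $\mu$ be arbitrary. Suppose that every ball of radius $r\le3$ in $\mathcal U$ is covered by $L$ balls of radius $r/2$. For each $t\ge1$, we have $\mathcal R_\nu(u)\le Ct\,\epsilon_{n,h}(u)$ for $u$ outside a set of $\mu$-measure at most $t^{-2}$. Moreover, for every $\eta>0$ and $\mu$-almost every $u$,*
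$$
\mathcal R_\nu(u)\le C\{\log(1/h)\}^{1/2+\eta}\,\epsilon_{n,h}(u)
$$
*for all $n$ and all sufficiently small $h$.*

*(iii) Let $\mu$ be any law whose support is partitioned into $N$ Borel sets of diameter at most $h$, and let $W$ be the set containing $u$. If (B4) and (B5) hold at $\mu$-almost every $u$, then the upper integral of $\mathcal R_\nu^2$ satisfies*
$$
\int\mathcal R_\nu(u)^2\,d\mu(u)\le C(h^{2\alpha}+N/n).
$$

For example, suppose that $\varphi_u(h)\asymp h^D$ and all growth exponents equal two. The best rate in (S1.1) is then $n^{-1/(2+D)}$, whereas (S1.3) gives $n^{-\alpha/(2\alpha+D)}$.

**Theorem 3.** *For each $\beta>1$ there are a compact response space $\mathcal Y_\beta$ and a constant $L_0(\beta,p)$ with the following property. Let $L\ge\max(L_0,|\boldsymbol z|)$, and let $\mathcal P$ consist of the laws with $U\sim\mu$ that satisfy (B2)–(B5). In each case below there is $c>0$ such that, for all large $n$,*
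$$
\inf_{\widehat s}\sup_{\mathbb P\in\mathcal P}\mathbb P\big\{d(\widehat s,s_\oplus)\ge c\,r_n^{1/(\beta-1)}\big\}\ge\frac25,
$$
*where the infimum is over all estimators.*

*(i) Either $\alpha\le1$, or $\mathcal U$ is geodesic and a neighbourhood of $u$ is isometric to a relatively open subset of a Euclidean convex set or of a smooth Riemannian manifold. The law $\mu$ is arbitrary, and $r_n=\inf_{0<h\le1}\epsilon_{n,h}(u)$.*

*(ii) The space $\mathcal U$ is the 2-Wasserstein space over $[0,1]$, and $\alpha>1$ is arbitrary. The predictor is $U=\operatorname{Ber}(T)$ with $T$ uniform on $[0,1]$, the target is $u=\operatorname{Ber}(t_*)$ with $0<t_*<1$, and $r_n=n^{-1/4}$.*

In case (i), the optimized bound of Theorem 2(i) is therefore minimax whenever it applies. In case (ii), $\varphi_u(h)=2h^2$ for small $h$, and $n^{-1/4}$ is the first-order rate. Thus, in infinite dimension, additional smoothness may bring no improvement even when the small-ball probability is polynomial.

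### S1.4 Comparisons with earlier results

Local Fréchet regression originates with Petersen & Müller (2019). For predictors in a general metric space, Tucker & Wu (2025), Wang et al. (2025) and Schötz (2026) use local constant smoothing, with smoothness of order at most one. Theorem 2 claims no faster rate in that range.

The higher-order results that we know require coordinates on the predictor space. Schötz (2022) studies local polynomial Fréchet estimators on an interval. Im & Kurisu (2026) give second-order upper and lower bounds for Euclidean predictors. For Riemannian predictors, Im & Jeon (2026) obtain the local linear rate $n^{-2/(4+D)}$ under smooth densities, and Miyazaki & Im (2026) use local quadratic bias correction. Tang et al. (2024) treat higher Hölder smoothness on manifolds with scalar responses. Theorem 2 covers every order without a manifold structure, and its parts (ii) and (iii) require no density.

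Theorem 1 appears to be new. Its closest relatives are the first-order differentiation theory of Cheeger (1999), which holds almost everywhere under a doubling condition and a Poincaré inequality, and the study of functions affine along geodesics by Hitzelberger & Lytchak (2007). Our proof uses a slope criterion for openness, as in Lytchak (2006). It also infers smoothness from smoothness along curves, an idea associated with Boman (1967) and Journé (1988).

The statistical argument borrows several established devices. These are local least squares for varying coefficients (Fan & Zhang 1999), ridging (Seifert & Gasser 1996), peeling (van der Vaart & Wellner 1996), and lower bounds through a modulus of continuity (Donoho & Liu 1991).

The results have some limits. The order $\alpha$ is taken as known. On a general space, $\psi$ comes from an existence proof, and we give no algorithm for computing it. For $\alpha>1$ we do not claim a matching lower bound at singular points beyond those in Theorem 3(i). We also do not extend the almost sure rates or the limit distributions of Wang et al. (2025).

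### S1.5 Discussion and verification of the assumptions

**Smoothness.** The class $\mathcal H^\alpha$ is closed under products and under reciprocals of functions bounded away from zero. Also, $|d^2(Y,y)-d^2(Y,y')|\le2Ld(y,y')$. Hence (B3) holds, after enlarging $L$, if $\Gamma$ is uniformly positive definite and the law of $(\boldsymbol X,Y)$ given $U=v$ has a density, relative to a fixed probability measure, with uniformly bounded $\mathcal H^\alpha$ norm in $v$.

Such a density is not necessary. For Hilbert-valued responses with $\mathbb E(Y\mid\boldsymbol X,U)=\sum_lZ_l\eta_l(U)$, condition (B3) concerns only the coefficients $\eta_l$. The law of $\boldsymbol X$ given $U$ may then vary discontinuously.

**Response space.** Since $\mathcal Y$ is bounded, (B4) follows from assumptions (A1) and (A5) of Wang et al. (2025), with $\beta=\beta_1$. Their growth assumption (A6) on the smoothed criterion is not needed.

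By Dudley's inequality, (B5) holds if their entropy bound (A2) holds at all radii. Remark 1 in Section S3 treats the case of small radii only. Condition (B5) also holds for every bounded subset of a Hilbert space. There,
$$
d^2(y_i,y)-d^2(y_i,s_\oplus)=\|y-s_\oplus\|^2-2\langle y_i-s_\oplus,y-s_\oplus\rangle,
$$
so the expectation in (B5) is at most $3\operatorname{diam}(\mathcal Y)\,r(\sum_i a_i^2)^{1/2}$. This includes Wasserstein responses on a bounded interval, for which the entropy bound can fail (Im, Jeon & Park 2026).

**Predictor space.** Condition (B6) is a pointwise form of the measure contraction property (Ohta 2007). Suppose that, on $B(u,h)$, the law $\mu$ has a density between two positive constants relative to a Hausdorff measure. Suppose also that
$$
\delta([u,v]_\tau,[u,w]_\tau)\ge c\,\delta(v,w)\qquad\big(v,w\in B(u,h),\ \tau\ge1/(k+1)\big).
$$
Then $v\mapsto[u,v]_\tau$ has a Lipschitz inverse on its image, and (B6) follows.

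For small $h$, this inequality holds at every point of a Euclidean convex set or a finite Euclidean polyhedral complex, because the map is a dilation. By triangle comparison, it also holds at every point of a Riemannian manifold or an Alexandrov space of curvature bounded below.

Examples include quotients of Euclidean space by compact orthogonal groups, such as unlabelled weighted networks and covariance matrices of all ranks under the Bures–Wasserstein metric. Geodesics there are images of segments, so every invariant function with bounded derivatives of orders $0,\dots,k+1$ belongs to $\mathcal H^\alpha$. Where geodesics branch, smoothness is more restrictive. On a tripod, for instance, $\alpha>1$ forces the three first derivatives at the centre to vanish.

## S2 Proof of Theorem 1

For $\alpha\le1$, take $\psi_1=1$ and $\ell_1(f)=f(u)$. In the rest of this section $\alpha>1$, so every function in $\mathcal H^\alpha$ is Lipschitz.

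Put $\lambda_i=(-1)^i\binom{k+1}{i}$ and $\Delta_\zeta G(x)=\sum_{i=0}^{k+1}\lambda_iG(x+i\zeta)$. This difference annihilates polynomials of degree at most $k$. If $g$ is a function of one variable and $g^{(k)}$ is $(\alpha-k)$-Hölder with constant $H$, then
$$
|\Delta_tg(0)|=\Big|\int_{[0,t]^k}\Big\{g^{(k)}\Big(t+\sum_jt_j\Big)-g^{(k)}\Big(\sum_jt_j\Big)\Big\}\,dt_1\cdots dt_k\Big|\le Ht^\alpha.\tag{S2.1}
$$
We first recall a classical converse (see Krantz 1983).

**Lemma 1.** *Let $G$ be continuous on an open set $V\subseteq\mathbb R^m$, and let $\tau\in(0,k+1)$ be a noninteger. Suppose that $\Delta_\zeta G(x)=O(|\zeta|^\tau)$ as $\zeta\to0$, locally uniformly in $x$. Then $G\in C^\tau_{\rm loc}(V)$: it has continuous derivatives up to order $\lfloor\tau\rfloor$, and those of top order are locally $(\tau-\lfloor\tau\rfloor)$-Hölder.*

*Proof.* All bounds are local. For a smooth, compactly supported probability density $\eta$, put
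$$
G_r(x)=-\sum_{i=1}^{k+1}\lambda_i\int G(x+ir\zeta)\eta(\zeta)\,d\zeta.
$$
Then $G-G_r=O(r^\tau)$. Also $G_r=K_r*G$, where $K_r=r^{-m}K(\cdot/r)$ for a smooth, compactly supported $K$. The identity
$$
G_r-G_{2r}=K_r*(G-G_{2r})-K_{2r}*(G-G_r)
$$
shows that the derivatives of order $j$ of $G_r-G_{2r}$ are $O(r^{\tau-j})$.

The telescoping series for $G$ over small dyadic $r$ can therefore be differentiated $j=\lfloor\tau\rfloor$ times. Over a distance $t$, the increment of a derivative of order $j$ is at most
$$
Ct+C\sum_r\min(r^{\tau-j},\,tr^{\tau-j-1})=O(t^{\tau-j}).\qquad\square
$$

The next lemma is the core of the argument. It constructs coordinates from the smooth functions themselves, near a dense set of points.

**Lemma 2.** *Assume (B1), and let $F:\mathcal U\to\mathbb R^N$ have coordinates in $\mathcal H^\alpha$. Every nonempty open set $\mathcal O$ contains a point $v_1$ with the following property. There are $m\le D$, a Lipschitz map $\phi:\mathcal U\to\mathbb R^m$, and a polynomial map $P:\mathbb R^m\to\mathbb R^N$ of degree at most $k$, such that*
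$$
F(v)=P(\phi(v))+o(\delta(v,v_1)^k)\qquad(v\to v_1).
$$

*Proof.* Constants in this proof may depend on $F$ and on the points selected. Put $a=\min(\alpha-1,1)$ and $\xi_{vw}=(F\circ\gamma_{vw})'(0)$. Taylor's formula along $\gamma_{vw}$ gives
$$
|F(\gamma_{vw}(t))-F(v)-t\xi_{vw}|\le Ct^{1+a}.\tag{S2.2}
$$
Consequently, for $0\le\tau\le1$,
$$
|F([v,w]_\tau)-(1-\tau)F(v)-\tau F(w)|\le C\delta(v,w)^{1+a}.\tag{S2.3}
$$
With $T_v=\operatorname{span}\{\xi_{vw}:w\ne v\}$, we also have
$$
\operatorname{dist}(F(w)-F(v),T_v)\le C\delta(v,w)^{1+a}.\tag{S2.4}
$$

*Step 1: choice of coordinates.* Choose $v_0\in\mathcal O$ maximizing $\dim T_v$ over $\mathcal O$. Write $T=T_{v_0}$ and $m=\dim T$, and identify $T$ with $\mathbb R^m$. Let $\pi$ be the orthogonal projection onto $T$, and set $\phi=\pi F$. Select a basis $\xi_j=\xi_{v_0w_j}$, $j=1,\dots,m$, of $T$, and write $w_j(t)=\gamma_{v_0w_j}(t)$.

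Suppose that $\delta(v,v_0)=t^2$ with $t>0$ small. Since $F$ is Lipschitz and $a\le1$, (S2.2) gives
$$
F(w_j(t))-F(v)=t\xi_j+O(t^{1+a}).
$$
By (S2.4), $\operatorname{dist}(\xi_j,T_v)=O(t^a)$. Thus $T_v$ contains $m$ independent vectors that tend to $\xi_1,\dots,\xi_m$ as $v\to v_0$. They span $T_v$, by the maximality of $m$.

There is therefore an open neighbourhood $\mathcal O_1\subseteq\mathcal O$ of $v_0$ such that $|\xi|\le2|\pi\xi|$ for all $v\in\mathcal O_1$ and $\xi\in T_v$. Using (S2.4) again,
$$
|F(w)-F(v)|\le2|\phi(w)-\phi(v)|+C\delta(v,w)^{1+a}\qquad(v\in\mathcal O_1,\ w\in\mathcal U).\tag{S2.5}
$$

*Step 2: openness of $\phi$.* We find $v_1$, $r_1>0$ and $\kappa>0$ with $B(v_1,2r_1)\subseteq\mathcal O_1$ and the following lifting property. Whenever $v\in B(v_1,r_1)$, $x\in T$ and $|x-\phi(v)|\le\kappa r_1$, there is $w$ with
$$
\phi(w)=x,\qquad\delta(v,w)\le|x-\phi(v)|/\kappa.\tag{S2.6}
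$$
This is trivial for $m=0$, so assume $m\ge1$.

Set $\xi_0=0$, $w_0(t)=v_0$ and $\bar\xi=(m+1)^{-1}\sum_{j=0}^m\xi_j$. The point $\bar\xi$ is interior, in $T$, to the simplex with vertices $\xi_j$. Hence, for some $c>0$,
$$
\max_{0\le j\le m}\langle\xi_j-\bar\xi,e\rangle\ge3c\quad\text{for every unit vector }e\in T.
$$
Define $o_0=v_0$, $o_j=[o_{j-1},w_j(t)]_{1/(j+1)}$ and $v_1=o_m$. All these points are within $O(t)$ of $v_0$. By (S2.2) and (S2.3),
$$
\phi(v_1)=\phi(v_0)+t\bar\xi+O(t^{1+a}).
$$
Uniformly over $v\in B(v_1,t^2)$, it follows that
$$
\phi(w_j(t))-\phi(v)=t(\xi_j-\bar\xi)+O(t^{1+a}),\qquad\delta(v,w_j(t))\le C_1t.
$$
Now fix a sufficiently small $t$. Then $B(v_1,t^2)\subseteq\mathcal O_1$. By (S2.2), for each $v$ in this ball and each unit $e\in T$, some $w_j(t)\ne v$ satisfies
$$
\langle\pi\xi_{vw_j(t)},e\rangle\ge2c/C_1.\tag{S2.7}
$$
Put $\kappa=c/C_1$ and $r_1=t^2/2$.

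Let $v$ and $x$ be as in the lifting property, and set $g=|\phi-x|$. This function is continuous and nonnegative on a complete space. The variational principle of Ekeland (1974) therefore provides $w$ such that
$$
g(w)+\kappa\delta(v,w)\le g(v),\qquad g(w')\ge g(w)-\kappa\delta(w,w')\quad\text{for all }w'.
$$
The first inequality gives $\delta(v,w)\le g(v)/\kappa\le r_1$, so $w\in B(v_1,t^2)$. Suppose that $g(w)>0$, and apply (S2.7) at $w$ with $e=(x-\phi(w))/g(w)$. It yields a geodesic from $w$ along which $g$ has initial derivative at most $-2\kappa$. This contradicts the second inequality, and (S2.6) follows.

In particular, $\phi(\mathcal U)$ contains a ball of $\mathbb R^m$. Lipschitz maps do not increase Hausdorff dimension, so $m\le D$.

*Step 3: factorization of $F$ through $\phi$.* Choose $\vartheta\in(1/2,1)$ with $2\vartheta^{1+a}<1$. Let $v,w\in B(v_1,r_1/2)$ satisfy $\phi(v)=\phi(w)$, and put $l=\delta(v,w)$. By (S2.3),
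$$
|\phi([v,w]_{1/2})-\phi(v)|\le Cl^{1+a}.
$$
If $l$ is at most a fixed small $l_0$, then (S2.6) moves this midpoint into the fibre of $\phi$ through $v$, by a distance at most $(\vartheta-1/2)l$. The new point is within $\vartheta l$ of both $v$ and $w$.

Choose $r_2>0$ with $2r_2\le l_0$ and $r_2+2r_2/(1-\vartheta)\le r_1/2$. For $v,w\in B(v_1,r_2)$ in the same fibre, repeat this insertion between all consecutive points. A point inserted in round $j$ is within $\vartheta^jl$ of an earlier point. All points therefore remain in $B(v_1,r_1/2)$, and the process can continue.

After $j$ rounds, $v$ and $w$ are joined by a chain of $2^j$ steps in one fibre, each of length at most $\vartheta^jl$. Summing (S2.5) along the chain gives
$$
|F(v)-F(w)|\le C(2\vartheta^{1+a})^jl^{1+a}\longrightarrow0.
$$
Hence $F=G\circ\phi$ on $B(v_1,r_2)$ for some map $G$. This proves the lemma if $m=0$.

For $m\ge1$, let $V$ be the open ball in $T$ with centre $\phi(v_1)$ and radius $\kappa r_2/3$. Given $x,x'\in V$, use (S2.6) to lift $x$ starting from $v_1$, and then to lift $x'$ starting from the lift of $x$. This gives $v,w$ with
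$$
\phi(v)=x,\quad\phi(w)=x',\quad\delta(v,w)\le|x-x'|/\kappa,\quad[v,w]_\tau\in B(v_1,r_2)\ \ (0\le\tau\le1).\tag{S2.8}
$$
In particular, $G$ is defined and Lipschitz on $V$.

*Step 4: smoothness of $G$.* Say that $G$ has order $1$ if it is locally Lipschitz, and has noninteger order $\sigma>1$ if $G\in C^\sigma_{\rm loc}(V)$. Suppose that $G$ has order $\sigma\in[1,k]$. We claim that, locally uniformly in $x$,
$$
\Delta_\zeta G(x)=O\big(|\zeta|^{\min(\alpha,\sigma+a)}\big).\tag{S2.9}
$$

Let $x$ range over a compact subset of $V$, and let $r=|\zeta|>0$ be small. Take $v,w$ from (S2.8) with $x'=x+(k+1)\zeta$, so that $\delta(v,w)=O(r)$. By (S2.3),
$$
x_i:=\phi([v,w]_{i/(k+1)})=x+i\zeta+O(r^{1+a}),\qquad i=0,\dots,k+1.
$$
Let $P_x$ be the Taylor polynomial of $G$ at $x$ of degree $\lceil\sigma\rceil-1$. Its coefficients are uniformly bounded. On the ball of radius $(k+2)r$ about $x$, the map $G-P_x$ has Lipschitz constant $O(r^{\sigma-1})$.

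By the product rule, the $k$th derivative of $(F-P_x\circ\phi)\circ\gamma_{vw}$ has a uniformly bounded $(\alpha-k)$-Hölder constant. Applying (S2.1) to this function yields
$$
\sum_{i=0}^{k+1}\lambda_i(G-P_x)(x_i)=O(r^\alpha).
$$
Replacing each $x_i$ by $x+i\zeta$ changes the sum by $O(r^{\sigma-1}r^{1+a})$. Since $\Delta_\zeta P_x=0$, this proves (S2.9).

By Lemma 1, $G$ has every noninteger order in $(1,\min(\alpha,\sigma+a))$. We may thus raise the order by at least $a/2$, or beyond $k$. Starting from $\sigma=1$, finitely many repetitions give $G\in C^k(V)$. Taylor's formula for $G$ at $\phi(v_1)$, together with the Lipschitz property of $\phi$, finishes the proof. □

**Proof of Theorem 1.** Let $\mathcal N_u$ be the linear space of $f\in\mathcal H^\alpha$ with $f(v)=o(\delta(u,v)^k)$ as $v\to u$. For such $f$, the derivatives of $f\circ\gamma_{uv}$ of orders $0,\dots,k$ vanish at zero. Hence
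$$
|f(v)|\le\|f\|_\alpha\,\delta(u,v)^\alpha\quad\text{for all }v\in\mathcal U.\tag{S2.10}
$$
Conversely, this bound with any finite constant implies $f\in\mathcal N_u$, because $\alpha>k$. In particular, $\mathcal N_u$ is closed in $\mathcal H^\alpha$.

We show that $\mathcal N_u$ has codimension at most $M$. Let $F$ consist of any $M+1$ functions in $\mathcal H^\alpha$. At a point $v_1$ supplied by Lemma 2, the coordinates of $P$ lie in a space of dimension $\binom{m+k}{k}\le M$. Some unit vector $c$ therefore satisfies $c^{\mathrm T}P=0$, and then $c^{\mathrm T}F\in\mathcal N_{v_1}$.

Choose such points $u_j\to u$, with corresponding unit vectors $c_j$. Pass to a subsequence along which $c_j\to c$. By (S2.10),
$$
|c_j^{\mathrm T}F(v)|\le C_F\,\delta(u_j,v)^\alpha\quad\text{for all }v,
$$
where $C_F$ does not depend on $j$. Taking limits gives $c^{\mathrm T}F\in\mathcal N_u$ with $|c|=1$. Thus $\dim(\mathcal H^\alpha/\mathcal N_u)\le M$.

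By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Apply this to $\mathcal H^\alpha/\mathcal N_u$ with the quotient norm. Let $\ell_j$ be the coordinate functionals, and choose representatives $\psi_j$ of the basis vectors with $\|\psi_j\|_\alpha\le2$. Pad with zeros to obtain $M$ terms. The function $f-\sum_j\ell_j(f)\psi_j$ lies in $\mathcal N_u$ and has norm at most $(2M+1)\|f\|_\alpha$. Now (S2.10) gives (S1.2). □

## S3 Proofs for the convergence rates

In this section, $C$ depends only on $(\nu,\alpha,\beta,p,M,L)$. Write $q=(p+1)M$ and $\varphi=\mu(W)$. Let $\Lambda=\Lambda(u,h,W)$ be the least number in $[1,\infty)$ such that
$$
f(u)^2\le\Lambda\Big\{\frac1\varphi\int_Wf^2\,d\mu+h^{2\alpha}\|f\|_\alpha^2\Big\}\quad\text{for all }f\in\mathcal H^\alpha.\tag{S3.1}
$$
It exists because $h^{-2\alpha}$ is admissible. We first bound the risk in terms of $\Lambda$, and then bound $\Lambda$. Define
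$$
\bar A=\mathbb EA,\qquad\bar\rho=\mathbb E\rho=1+n\varphi h^{2\alpha},\qquad a_i=\bar A^{-1/2}R_i,
$$
$$
Q=\sum_i|a_i|^2,\qquad\Theta=\max\{1,\|\bar A^{1/2}A^{-1}\bar A^{1/2}\|\}.
$$

**Lemma 3.** *Under (B1) and (B2), the variables $\Theta$, $Q$ and $\rho/\bar\rho$ have $L^\nu$ norms at most $C$, for each $\nu\ge1$. Moreover, $\boldsymbol e^{\mathrm T}\bar A^{-1}\boldsymbol e\le C\Lambda/(n\varphi)$.*

*Proof.* Write $A=I+\sum_iH_i$, where $H_i=h^{2\alpha}\mathbb 1_iI+R_iR_i^{\mathrm T}$. Then $0\preceq H_i\preceq bI$ with $b=1+4ML^2$.

We use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1) in the following form. If independent positive semidefinite $q\times q$ matrices have norms at most $R$ and their expectations sum to $I$, then their sum dominates $I/2$ with probability at least $1-q\exp\{-1/(8R)\}$.

For an integer $t\ge1$, apply this to $H_1,\dots,H_n$ and $t$ copies of $I$, each multiplied on both sides by $(tI+n\mathbb EH_1)^{-1/2}$. We may take $R=b/t$. With probability at least $1-q\exp\{-t/(8b)\}$,
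$$
tA\succeq tI+\sum_iH_i\succeq\tfrac12(tI+n\mathbb EH_1)\succeq\tfrac12\bar A.
$$
On this event $\Theta\le2t$, which bounds the moments of $\Theta$.

Both $Q$ and $(\rho-1)/\bar\rho$ are sums of independent variables in $[0,b]$. Their means are at most $q$, since $\mathbb EQ=\operatorname{tr}(\bar A^{-1}n\mathbb ER_1R_1^{\mathrm T})\le q$. Any such sum $\Sigma$ satisfies $\mathbb E\exp(\Sigma/b)\le\exp(2q/b)$, which bounds its moments.

Finally, put $G=n\varphi h^{2\alpha}I+n\int_W\psi\psi^{\mathrm T}d\mu$. By (B2), $\bar A\succeq L^{-1}I\otimes G$. Hence
$$
\boldsymbol e^{\mathrm T}\bar A^{-1}\boldsymbol e\le L^3\sup_{\theta\ne0}\frac{\{\theta^{\mathrm T}\psi(u)\}^2}{\theta^{\mathrm T}G\theta}\le\frac{4ML^3\Lambda}{n\varphi}.
$$
The last step applies (S3.1) to $f=\theta^{\mathrm T}\psi$, for which $\|f\|_\alpha^2\le4M|\theta|^2$. □

**Lemma 4.** *Under (B1)–(B5), $\mathcal R_\nu(u)\le C\epsilon$, where $\epsilon^2=\Lambda\{h^{2\alpha}+(n\varphi)^{-1}\}$.*

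*Proof.* Put
$$
J_i(y)=d^2(Y_i,y)-d^2(Y_i,s_\oplus),\qquad g_y=b_y-b_{s_\oplus},\qquad\varepsilon_i(y)=J_i(y)-\boldsymbol Z_i^{\mathrm T}g_y(U_i).
$$
The definition of $b_y$ gives $\mathbb E\{\boldsymbol Z_i\varepsilon_i(y)\mid U_i\}=0$, and so $\mathbb E\{a_i\varepsilon_i(y)\}=0$.

Let $\theta_y\in\mathbb R^q$ collect the values of the functionals $\ell_j$ on the coordinates of $g_y$. Set $r_i(y)=\mathbb 1_i\boldsymbol Z_i^{\mathrm T}g_y(U_i)-R_i^{\mathrm T}\theta_y$. Theorem 1 and (B3) give
$$
|\theta_y|\le Cd(y,s_\oplus),\qquad|r_i(y)|\le C\mathbb 1_ih^\alpha d(y,s_\oplus),\qquad\boldsymbol e^{\mathrm T}\theta_y=S_\oplus(y)-S_\oplus(s_\oplus).\tag{S3.2}
$$
Since $\sum_iR_iR_i^{\mathrm T}=A-\rho I$, we have the decomposition
$$
\begin{aligned}
T_n(y)&:=\widehat S_n(y)-\widehat S_n(s_\oplus)-S_\oplus(y)+S_\oplus(s_\oplus)\\
&=-\rho\,\boldsymbol e^{\mathrm T}A^{-1}\theta_y+\sum_ic_ir_i(y)+\boldsymbol e^{\mathrm T}A^{-1}\bar A^{1/2}\sum_ia_i\varepsilon_i(y).
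\end{aligned}
$$
We bound the first two terms together by the Cauchy–Schwarz inequality, using
$$
\rho|A^{-1}\boldsymbol e|^2+\sum_ic_i^2=\boldsymbol e^{\mathrm T}A^{-1}\boldsymbol e\le\Theta\,\boldsymbol e^{\mathrm T}\bar A^{-1}\boldsymbol e,\qquad\rho|\theta_y|^2+\sum_ir_i(y)^2\le C\rho\,d(y,s_\oplus)^2.
$$
For the third term, $|\bar A^{1/2}A^{-1}\boldsymbol e|\le\Theta|\bar A^{-1/2}\boldsymbol e|$. Lemma 3 now yields
$$
\sup_{d(y,s_\oplus)\le r}|T_n(y)|\le C\Big(\frac\Lambda{n\varphi}\Big)^{1/2}\Theta\,\{r\rho^{1/2}+\Xi(r)\},\tag{S3.3}
$$
where $\Xi(r)=\sup_{d(y,s_\oplus)\le r}|\sum_ia_i\varepsilon_i(y)|$. These suprema are measurable, because the processes are continuous in $y$ and $\mathcal Y$ is separable.

To bound $\Xi(r)$, fix a coordinate $l\le q$. By symmetrization (Ledoux & Talagrand 1991, Lemma 6.3), it suffices, at the cost of a factor two, to bound the $L^\nu$ norm of the supremum over $d(y,s_\oplus)\le r$ of
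$$
\Big|\sum_i\sigma_ia_{il}J_i(y)\Big|+|\theta_y|\,\Big|\sum_i\sigma_ia_{il}R_i\Big|+\sum_i|a_{il}r_i(y)|.\tag{S3.4}
$$
Condition on the data. Kahane's inequality (Ledoux & Talagrand 1991, Theorem 4.7) states that all $L^\nu$ norms of a Rademacher sum in a Banach space are comparable, with constants depending only on the exponents. Together with (B5) and (S3.2), it bounds the contributions of the first two terms by $CrQ^{1/2}$. The third is at most $Cr(Q\rho)^{1/2}$, by the Cauchy–Schwarz inequality.

By Lemma 3, $\|\Xi(r)\|_{L^\nu}\le Cr\bar\rho^{1/2}$ for each $\nu$. Since $\epsilon^2=\Lambda\bar\rho/(n\varphi)$, Hölder's inequality in (S3.3) gives
$$
\Big\|\sup_{d(y,s_\oplus)\le r}|T_n(y)|\Big\|_{L^{2\nu}}\le Cr\epsilon.\tag{S3.5}
$$

Let $\widehat d=d(\widehat s_\oplus,s_\oplus)$. By (B4) and the definition of the estimator,
$$
L^{-1}\widehat d^{\,\beta}\le|T_n(\widehat s_\oplus)|+2^{-n}.
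$$
Since $\epsilon\ge n^{-1/2}$, we have $2^{-n}\le Cr\epsilon$ whenever $r^{\beta-1}\ge\epsilon$. For such $r$, (S3.5) and Markov's inequality imply
$$
\mathbb P(r<\widehat d\le2r)\le C(\epsilon/r^{\beta-1})^{2\nu}.
$$
For $t\ge1$, sum over $r=2^j(t\epsilon)^{1/(\beta-1)}$, $j\ge0$. This gives $\mathbb P(\widehat d^{\,\beta-1}>t\epsilon)\le Ct^{-2\nu}$, and integration in $t$ proves the lemma. □

The next lemma controls $\Lambda$ for an arbitrary law of $U$. It uses Theorem 1 a second time.

**Lemma 5.** *Assume (B1), and let $V$ be a Borel set with $\mu(V)>0$. There is a Borel function $K_V:V\to[0,\infty]$ with $\int_VK_V\,d\mu\le M$ such that*
$$
\Lambda(u,h,W)\le C\{1+\mu(W)K_V(u)\}
$$
*whenever $u\in V\subseteq W\subseteq B(u,h)$ and $\operatorname{diam}(V)\le h$.*

*Proof.* Let $\widetilde\psi$ be the vector of functions given by Theorem 1 at some fixed point of $V$. Put $G=\int_V\widetilde\psi\widetilde\psi^{\mathrm T}d\mu$. Each vector in a basis of $\ker G$ is orthogonal to $\widetilde\psi(u)$ for almost every $u\in V$. Thus $\widetilde\psi(u)$ lies in the range of $G$ almost everywhere on $V$.

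At these points set $K_V(u)=\widetilde\psi(u)^{\mathrm T}G^+\widetilde\psi(u)$, where $G^+$ is the Moore–Penrose inverse. Set $K_V=\infty$ elsewhere. Then $\int_VK_V\,d\mu=\operatorname{rank}G\le M$.

Let $f\in\mathcal H^\alpha$, and let $P=\theta^{\mathrm T}\widetilde\psi$ be its expansion. On $V$ we have $|f-P|\le Ch^\alpha\|f\|_\alpha$. Where $K_V(u)$ is finite, the Cauchy–Schwarz inequality gives
$$
P(u)^2\le K_V(u)\int_VP^2\,d\mu\le CK_V(u)\Big\{\int_Wf^2\,d\mu+\mu(W)h^{2\alpha}\|f\|_\alpha^2\Big\}.
$$
Combining this with $f(u)^2\le2P(u)^2+Ch^{2\alpha}\|f\|_\alpha^2$ proves the claim. □

**Proof of Theorem 2.** By Lemma 4, it remains to bound $\Lambda$.

(i) If $\alpha\le1$, average the inequality $f(u)^2\le2f(v)^2+2h^{2\alpha}\|f\|_\alpha^2$ over $v\in W$. This gives $\Lambda\le2$.

Now assume (B6). For $f\in\mathcal H^\alpha$, put $\tau^2=\varphi^{-1}\int_Wf^2d\mu$ and
$$
E=\{w\in W:f(w)^2>2(k+1)L\tau^2\}.
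$$
Then $\mu(E)\le\varphi/\{2(k+1)L\}$. By (B6), the set of $v\in W$ for which some $[u,v]_{j/(k+1)}$, $1\le j\le k+1$, lies in $E$ has outer measure at most $\varphi/2$. Choose $v\in W$ outside this set. By (S2.1),
$$
|f(u)|\le\sum_{j=1}^{k+1}\binom{k+1}{j}|f([u,v]_{j/(k+1)})|+h^\alpha\|f\|_\alpha\le C\tau+h^\alpha\|f\|_\alpha.
$$
Hence $\Lambda\le C$.

(ii) For $r=2^{-j}$, $j\ge0$, choose a maximal family of points $v_i$ with mutual distances greater than $r/2$. It is countable, and $\mathcal U$ has a Borel partition into sets $V_i\subseteq B(v_i,r/2)$.

Any ball of radius $3r$ is covered by $L^4$ balls of radius $3r/16$, each containing at most one $v_i$. Therefore $\sum_i\mu(B(v_i,3r))\le L^4$. Define
$$
\Lambda_j^*(u)=1+\mu(B(v_i,3r))K_{V_i}(u)\qquad(u\in V_i),
$$
with $\Lambda_j^*=\infty$ on cells of measure zero. Then $\int\Lambda_j^*\,d\mu\le1+ML^4$.

If $r\le h<2r$ and $u\in V_i$, then $V_i\subseteq B(u,h)\subseteq B(v_i,3r)$. Lemma 5 thus gives $\Lambda(u,h,B(u,h))\le C\Lambda_j^*(u)$ simultaneously for all these $h$. Markov's inequality proves the first assertion. By the Borel–Cantelli lemma, almost every $u$ satisfies $\Lambda_j^*(u)\le j^{1+\eta}$ for all large $j$, which proves the second.

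(iii) Apply Lemma 5 with $V=W$ on each cell of positive measure. That cell contributes at most
$$
C\int_V\{1+\mu(V)K_V\}\Big\{h^{2\alpha}+\frac1{n\mu(V)}\Big\}\,d\mu\le C\{\mu(V)h^{2\alpha}+n^{-1}\}
$$
to the integral. Summing over the cells proves the result. □

**Remark 1.** The proofs use the lower bound on $\Gamma$ only on $W$. They use the smoothness in (B3) only through (S3.2). For $\alpha\le1$, a Hölder bound at the single point $u$ is therefore enough, as in (A10) of Wang et al. (2025).

Suppose next that $\mathcal Y$ is totally bounded and (B5) holds only for $r\le r_0$. Then (S1.3) remains valid as $h\to0$ and $n\varphi\to\infty$. Indeed, a finite $\eta$-net bounds the contribution of the first term in (S3.4), over all of $\mathcal Y$, by $C\eta(Q\sum_i\mathbb 1_i)^{1/2}+C_\eta Q^{1/2}$. Since $\Lambda\le C$, (S3.3) then gives $\mathbb E\sup_y|T_n(y)|\le C\eta+C_\eta\epsilon$. Hence $\widehat d\to0$ in probability, and only the shells with $2r\le r_0$ are needed in Lemma 4.

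## S4 Proofs for the lower bounds

We first construct the response space. Let $R=\beta+10$ and $\mathcal T=\{0\}\cup\{2^{-j}:j\ge0\}$. On $\mathcal Y_\beta=\mathcal T\cup\{y_+,y_-\}$, define
$$
d(t,t')=|t-t'|,\qquad d(y_\pm,t)=(R^2+t^\beta\mp t)^{1/2},\qquad d(y_+,y_-)=3R/2.
$$
The functions $d(y_\pm,\cdot)$ are 1-Lipschitz on $\mathcal T$ and take values in $[R-1,R+1]$. Since $2\le3R/2\le2(R-1)$, all triangle inequalities hold. The space is compact. Every ball of radius $r$ is covered by $C/\eta$ balls of radius $\eta r$, for $0<\eta\le1$, so Dudley's inequality gives (B5).

**Lemma 6.** *Let $\|f_*\|_\alpha\le1$, $\int f_*^2\,d\mu\le1/n$ and $\omega=f_*(u)>0$. For the class $\mathcal P$ of Theorem 3, with $L_0(\beta,p)$ sufficiently large,*
$$
\inf_{\widehat s}\sup_{\mathbb P\in\mathcal P}\mathbb P\Big\{d(\widehat s,s_\oplus)\ge\frac14\Big(\frac{\omega}{18\beta}\Big)^{1/(\beta-1)}\Big\}\ge\frac25.
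$$

*Proof.* For $\|f\|_\alpha\le1$, define $\mathbb P_f$ as follows. Let $U\sim\mu$ and $\mathbb P_f(Y=y_\pm\mid U)=\{1\pm f(U)\}/2$. Let $\boldsymbol X$ be uniform on $\{-1,1\}^p$ and independent of $(U,Y)$.

Then $\Gamma=I$, and (B2) holds. Only the first coordinate of $b_y-b_{y'}$ is nonzero. It has the form $c_0+c_1f$ with $|c_0|,|c_1|\le2\operatorname{diam}(\mathcal Y_\beta)d(y,y')$, so (B3) holds. The criterion is
$$
S_\oplus(t)=R^2+t^\beta-f(u)t,\qquad S_\oplus(y_\pm)=\tfrac98R^2\{1\mp f(u)\}.
$$

Suppose that $f(u)=\beta t_0^{\beta-1}\le1/18$ for some $t_0\in\mathcal T$. We claim that, for a constant $c_\beta>0$ and all $t\in\mathcal T$,
$$
S_\oplus(t)-S_\oplus(t_0)=t^\beta-t_0^\beta-\beta t_0^{\beta-1}(t-t_0)\ge c_\beta|t-t_0|^\beta.
$$
This is immediate if $t_0=0$ or $t=t_0$. Otherwise $\tau=t/t_0$ lies in $[0,1/2]\cup[2,\infty)$. On this set, the function $\{\tau^\beta-1-\beta(\tau-1)\}/|\tau-1|^\beta$ is continuous and positive, and it tends to one at infinity. The claim follows.

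Also $S_\oplus(y_\pm)\ge17R^2/16$, while $S_\oplus(t_0)\le R^2$. Thus (B4) holds with $s_\oplus=t_0$ and a constant depending only on $\beta$.

Now let $t_0$ be the largest element of $\mathcal T$ with $\beta t_0^{\beta-1}\le\omega/18$. Since $\omega\le1$,
$$
t_0\ge\tfrac12\{\omega/(18\beta)\}^{1/(\beta-1)}.
$$
Put $f=(\beta t_0^{\beta-1}/\omega)f_*$. The laws $\mathbb P_0$ and $\mathbb P_f$ belong to $\mathcal P$, and their targets are $0$ and $t_0$. Moreover,
$$
\chi^2(\mathbb P_f,\mathbb P_0)=\int f^2\,d\mu\le\frac1{324n}.
$$
The total variation distance between their $n$-fold products is therefore at most $\frac12\{\exp(1/324)-1\}^{1/2}<1/5$. The events $\{d(\widehat s,0)<t_0/2\}$ and $\{d(\widehat s,t_0)<t_0/2\}$ are disjoint. Under one of the two laws, the error is thus at least $t_0/2$ with probability at least $2/5$. □

**Proof of Theorem 3.** (i) For all small $h$, we construct $f_h$ vanishing outside $B(u,h)$ such that
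$$
\|f_h\|_\alpha\le1,\qquad|f_h|\le h^\alpha,\qquad f_h(u)\ge ch^\alpha.
$$
If $\alpha\le1$, take $f_h=\{h^\alpha-\delta(u,\cdot)^\alpha\}_+$.

Otherwise, take $f_h=ch^\alpha\chi(\delta(u,\cdot)^2/h^2)$, where $\chi:\mathbb R\to[0,1]$ is smooth, $\chi(0)=1$, and $\chi=0$ on $[1/2,\infty)$. Near $u$, the chosen paths are segments or Riemannian geodesics. Along their portions in $B(u,h)$, the first derivative of $\delta(u,\cdot)^2$ is at most $2h$ in absolute value, and the derivatives of orders $2,\dots,k+1$ are uniformly bounded. The $j$th derivative of $f_h$ along any chosen path is therefore $O(ch^{\alpha-j})$ for $j\le k+1$. Since
$$
\min(h^{\alpha-k},\,th^{\alpha-k-1})\le t^{\alpha-k}\qquad(t>0),
$$
we have $\|f_h\|_\alpha\le1$ for a sufficiently small $c\le1$.

Let $h_n$ be the least $h>0$ with $n\varphi_u(h)h^{2\alpha}\ge1$. It exists by the right continuity of $\varphi_u$. It tends to zero because $u$ lies in the support of $\mu$. For large $n$, we thus have $r_n\le\epsilon_{n,h_n}(u)\le2h_n^\alpha$. With $h=h_n/2$,
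$$
\int f_h^2\,d\mu\le h^{2\alpha}\varphi_u(h)<1/n,\qquad f_h(u)\ge c\,2^{-\alpha-1}r_n.
$$
Lemma 6 gives the assertion.

(ii) Identify $v\in\mathcal U$ with its quantile function $Q_v\in L^2[0,1]$. This is an isometry onto a convex set, and geodesics are segments. The quantile function of $\operatorname{Ber}(t)$ is $\mathbb 1_{(1-t,1]}$. Hence $\delta(\operatorname{Ber}(t),\operatorname{Ber}(t'))=|t-t'|^{1/2}$, and $\varphi_u(h)=2h^2$ for small $h$.

Let $h=n^{-1/4}$, with $n$ so large that $h^2<\min(t_*,1-t_*)$. Define
$$
g(t)=\frac{(h^2-|t-t_*|)_+}{2h},\qquad f_*(v)=\int_0^1g'(1-\tau)Q_v(\tau)\,d\tau.
$$
The function $f_*$ is affine along every geodesic. Since $\int(g')^2=1/2$ and $0\le Q_v\le1$, we have $\|f_*\|_\alpha\le1$ for every $\alpha>1$. Furthermore, $f_*(\operatorname{Ber}(t))=g(t)$, so
$$
f_*(u)=\tfrac12n^{-1/4},\qquad\int f_*^2\,d\mu\le\tfrac12h^4\le1/n.
$$
Lemma 6 completes the proof. □

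## Bibliography

Boman, J. (1967), 'Differentiability of a function and of its compositions with functions of one variable', *Mathematica Scandinavica* **20**, 249–268.

Cheeger, J. (1999), 'Differentiability of Lipschitz functions on metric measure spaces', *Geometric and Functional Analysis* **9**, 428–517.

Donoho, D. L. & Liu, R. C. (1991), 'Geometrizing rates of convergence, II', *The Annals of Statistics* **19**, 633–667.

Ekeland, I. (1974), 'On the variational principle', *Journal of Mathematical Analysis and Applications* **47**, 324–353.

Fan, J. & Zhang, W. (1999), 'Statistical estimation in varying coefficient models', *The Annals of Statistics* **27**, 1491–1518.

Hitzelberger, P. & Lytchak, A. (2007), 'Spaces with many affine functions', *Proceedings of the American Mathematical Society* **135**, 2263–2271.

Im, C. J. & Jeon, J. M. (2026), 'Local Fréchet regression with Riemannian predictors', arXiv:2607.24293.

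Im, C. J., Jeon, J. M. & Park, B. U. (2026), 'A note on a local entropy condition in the Wasserstein space', arXiv:2609.08403.

Im, C. J. & Kurisu, D. (2026), 'Robust local Fréchet regression: Nonasymptotic theory and minimax optimality', arXiv:2610.23757.

Journé, J.-L. (1988), 'A regularity lemma for functions of several variables', *Revista Matemática Iberoamericana* **4**, 187–193.

Krantz, S. G. (1983), 'Lipschitz spaces, smoothness of functions, and approximation theory', *Expositiones Mathematicae* **1**, 193–260.

Ledoux, M. & Talagrand, M. (1991), *Probability in Banach Spaces*, Springer.

Lytchak, A. (2006), 'Open map theorem for metric spaces', *St. Petersburg Mathematical Journal* **17**, 477–491.

Miyazaki, R. & Im, C. J. (2026), 'Inference for conditional Fréchet means via Riemannian robust bias correction', arXiv:2611.01857.

Ohta, S. (2007), 'On the measure contraction property of metric measure spaces', *Commentarii Mathematici Helvetici* **82**, 805–828.

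Petersen, A. & Müller, H.-G. (2019), 'Fréchet regression for random objects with Euclidean predictors', *The Annals of Statistics* **47**, 691–719.

Schötz, C. (2022), 'Nonparametric regression in nonstandard spaces', *Electronic Journal of Statistics* **16**, 4679–4741.

Schötz, C. (2026), 'Weighted power Fréchet means in metric spaces with curvature bounded above', arXiv:2610.00501.

Seifert, B. & Gasser, T. (1996), 'Finite-sample variance of local polynomials: Analysis and solutions', *Journal of the American Statistical Association* **91**, 267–275.

Tang, T., Wu, N., Cheng, X. & Dunson, D. (2024), 'Adaptive Bayesian regression on data with low intrinsic dimensionality', arXiv:2407.09286.

Tropp, J. A. (2012), 'User-friendly tail bounds for sums of random matrices', *Foundations of Computational Mathematics* **12**, 389–434.

Tucker, D. C. & Wu, Y. (2025), 'Partially-global Fréchet regression', *Statistica Sinica* **35**.

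van der Vaart, A. W. & Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

Wang, Y., Zhang, J. & Xu, W. (2025), 'Varying-coefficient Fréchet regression', arXiv:2509.11061, with Supplementary Material.
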